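# Forgetting, Halting and Numerical Semigroups in Continuous Chain-of-Thought Reasoning

Claude

*Autonomous unpublished manuscript*

## Abstract

The frontier–history Transformer performs breadth-first search by feeding back its current frontier and reading earlier frontiers from its key–value cache. We ask what this hand-constructed model computes when part of that history is hidden. We keep its weights, its exact arithmetic and its access to the prompt, and let each latent position attend to itself and to latent positions at a fixed finite set of lags. On $N$-node directed graphs, with $N$ at least the number of visible lags, unrestricted readout after the usual $N-1$ steps remains correct under every such mask. The time at which the frontier becomes empty, however, obeys a dichotomy. If the hidden lags are closed under addition, as they are for a sliding window, the frontier empties within $N$ steps or never, and deciding which is P-complete. Under every other mask, the same weights simulate linear-space Turing machines, supplied in the prompt as graphs with cycles. The frontier can then first become empty after $2^{\Theta(N)}$ steps, and deciding whether it ever does is PSPACE-complete. Hiding one position of a sliding window can move the model from the first case to the second.

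## 1 Introduction

Continuous chain-of-thought models return a hidden state as their next input (Hao et al., 2025). Such a state can represent many nodes of a graph at once. In the construction of Zhu et al. (2025), it represents everything reached so far. Anonymous (2026), whose paper we call *the source*, shows that the current search frontier suffices. Its two-block Transformer recovers the visited set from cached frontiers and removes that set from each expansion. One consequence is a built-in stopping signal: the frontier becomes empty when the search is over.

The source also studies trained models by restricting attention to latent history. Under its *Thinking prev-1* intervention, a latent position sees the question, itself and its predecessor, and most answers survive. The construction, however, is analyzed only with a complete cache. With an incomplete cache, a forgotten node can return to the frontier, and its return can suppress later visits. This leads to our question: *which patterns of forgetting keep the stopping behavior of frontier search simple, and what does the search compute under the others?*

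One might expect the answer to depend on how much history is visible, or on whether the visible part is contiguous. It depends instead on whether the hidden lags, together with zero, form a *numerical semigroup*: a set of nonnegative integers that is closed under addition and has finite complement.

Throughout, a mask is a fixed finite set of lags that includes the current position. It is shared by all heads and leaves the prompt visible. We prove three results.

- **Answers survive.** The source's weights run exactly under any mask with at most $N$ lags, for arbitrarily many steps. Unrestricted readout after $N-1$ steps remains correct (Proposition 1).
- **Stopping obeys a dichotomy.** If the hidden lags are closed under addition, the search stops within $N$ steps or never, and the stopping problem is P-complete. Otherwise the problem is PSPACE-complete and the longest finite run has exponential length (Theorem 1).
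- **One failure of closure gives general computation.** From two hidden lags whose sum is visible, we build graphs that iterate any monotone Boolean map in conjunctive normal form and shut themselves down when its state becomes zero (Theorem 2).

Earlier universality results design the weights or the prompt of a model to carry out a simulation (Li & Wang, 2025; Schuurmans et al., 2024). Here the weights are those of breadth-first search, and with a complete cache their frontier is empty by step $N$ on every legal prompt. The long computations are made possible by what the model is not allowed to read.

## 2 Motivating Observations

**Feedback and masked history.** Let $G=(V,\mathcal E)$ be a directed graph with $N$ nodes and root $r$, and let $\mathcal N(S)$ be the set of out-neighbors of $S$. The source's prompt lists the edges and two candidates, exactly one of which is reachable. It ends with the root, at position $i_0$. Latent positions $i_1,i_2,\ldots$ follow. A frontier $F$ is encoded as

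$$\phi(F)=\frac{e_\star+\sum_{v\in F}e_v}{\sqrt{1+|F|}},$$

where the vectors $e_v$ and $e_\star$ are orthonormal.

A *mask* is a finite set $\Lambda$ of positive integers containing $1$. Position $i_t$, which computes frontier number $t+1$, sees the whole prompt and those latent positions $i_s$ with $t+1-s\in\Lambda$. Thus lag $1$ is the current position, and Thinking prev-1 is $\Lambda=\{1,2\}$. Write

$$L=\max\Lambda,\qquad \Lambda_0=\Lambda\cup\{0\},\qquad \Gamma=\{1,2,\ldots\}\setminus\Lambda .$$

The elements of $\Gamma$ are the *hidden lags*. With $F_t=\varnothing$ for $t<0$, define the *masked search* by

$$F_0=\{r\},\qquad F_t=\mathcal N(F_{t-1})\setminus\Big(\{r\}\cup\bigcup_{\lambda\in\Lambda}F_{t-\lambda}\Big)\quad(t\ge1).\tag{1}$$

The root is always excluded because it belongs to the prompt.

**Observation 1: The mask does not affect the answer.**

**Proposition 1.** *Let $N\ge\max\{2,|\Lambda|\}$. Run the Transformer of Theorem 1 of the source on a legal prompt, in exact arithmetic, with unchanged weights and with mask $\Lambda$ in every head. Its output at $i_t$ is $\phi(F_{t+1})$ for every $t\ge0$. If an answer position with unrestricted attention follows $N-1$ latent steps, it returns the reachable candidate.*

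The proof is in Appendix A. It lets us work with (1) from now on.

**Observation 2: A forgotten node can return forever.** Let the root have one edge into a directed cycle with $L+1$ nodes. Each node of the cycle is reached again just after it has been forgotten, so the frontier never empties. Every finite mask therefore loses the stopping signal on some graphs.

**Observation 3: A hole in the mask allows a late stop.** Take the three-node graph $r\to u\rightleftarrows v$.

| Mask | $F_1$ | $F_2$ | $F_3$ | $F_4$ | $F_5$ | Behavior |
|---|---|---|---|---|---|---|
| $\{1,2\}$ | $u$ | $v$ | $\varnothing$ | $\varnothing$ | $\varnothing$ | stops at step $N$ |
| $\{1\}$ | $u$ | $v$ | $u$ | $v$ | $u$ | never stops |
| $\{1,4\}$ | $u$ | $v$ | $u$ | $v$ | $\varnothing$ | stops after step $N$ |

In the last row, $u$ returns after the hidden lag $2$. Its second return is blocked by its first appearance, because $2+2$ is visible. The next section shows that a coincidence of this kind is necessary for a late stop, and sufficient for general computation.

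## 3 A Dichotomy for Masked Frontier Search

### 3.1 Firing Times and the Stopping Problem

A node $v$ *fires* at time $t$ if $v\in F_t$. It is *stimulated* at time $t$ if $v\in\mathcal N(F_{t-1})$. A stimulus is *absorbed* if the node fired $\lambda$ steps earlier for some $\lambda\in\Lambda$. The *stopping time* is

$$\tau=\min\{t:F_t=\varnothing\}\in\{1,2,\ldots,\infty\}.$$

For a fixed mask, $\mathrm{Stop}_\Lambda$ is the problem of deciding from $(G,r)$ whether $\tau<\infty$.

Call a set of integers *free* if no two of its elements differ by an element of $\Lambda$. The following lemma lets us verify a proposed run one node at a time, even when the graph has cycles.

**Lemma 1.** *Put $S_r=\{0\}$, and let $S_v$ be a free set of positive integers for each $v\ne r$. Define $J_v=\bigcup_{(u,v)\in\mathcal E}(S_u+1)$. If*

$$S_v\subseteq J_v\subseteq S_v+\Lambda_0\qquad\text{for every }v\ne r,\tag{2}$$

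*then each node $v$ fires exactly at the times in $S_v$.*

*Proof.* Assume the claim for times before $t$. Then $v\ne r$ is stimulated at time $t$ exactly when $t\in J_v$. If $t\in S_v$, the node is stimulated, and freeness rules out absorption. If $t\notin S_v$, then either $t\notin J_v$, or $t\in S_v+\Lambda$ and the stimulus is absorbed. ∎

### 3.2 Classification and Simulation

**Theorem 1.** *Fix a finite mask $\Lambda$ containing $1$, with hidden lags $\Gamma$.*

i. ***Closed hidden lags.*** *If $\Gamma+\Gamma\subseteq\Gamma$, then every rooted $N$-node directed graph has $\tau\le N$ or $\tau=\infty$. The problem $\mathrm{Stop}_\Lambda$ is P-complete.*

ii. ***All other masks.*** *If $\Gamma+\Gamma\not\subseteq\Gamma$, then the largest finite stopping time on $N$ nodes is $2^{\Theta(N)}$, with constants depending on $\Lambda$. The problem $\mathrm{Stop}_\Lambda$ is PSPACE-complete.*

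*Completeness is under logspace reductions.*

The bound $N$ is attained by a path. In case (i), the model's output at $i_{N-1}$, the last latent position of the source's budget, therefore tells whether it will ever stop.

Case (ii) follows from a simulation theorem. A *monotone CNF map* is a map $\Phi:\{0,1\}^m\to\{0,1\}^m$ whose coordinates are conjunctions of clauses, each clause being a disjunction of unnegated variables. Empty clauses are allowed and are false. Given $x(0)$, put

$$x(n+1)=\Phi(x(n)),\qquad h=\min\{n:x(n)=0\},$$

where $h$ may be infinite.

**Theorem 2.** *Fix a finite mask containing $1$ whose hidden lags are not closed under addition. There is an integer $Q=O(L)$ with the following property. Given a monotone CNF map with $m$ variables and $q$ clauses in total, and given $x(0)\neq0$, one can construct in logarithmic space a rooted graph with $O(L(m+q)+L^2)$ nodes, including nodes $v_1,\ldots,v_m$, such that:*

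i. ***State updates.*** *For $0\le n<h$, we have $v_i\in F_{1+nQ}$ exactly when $x_i(n)=1$.*

ii. ***Shutdown.*** *The stopping time is finite exactly when $h$ is finite, and $\tau\ge h$.*

We first prove the time bound in Theorem 1(i), and then describe the simulation. Appendix B gives the full construction. Appendix C proves the remaining parts of Theorem 1.

**Closed hidden lags: following the last firings.** Suppose $\Gamma+\Gamma\subseteq\Gamma$ and $\tau<\infty$. For each node $v$ that fires, let $\ell(v)$ be its last firing time. If $v\ne r$, choose an in-neighbor $u\in F_{\ell(v)-1}$. We claim that $\ell(u)=\ell(v)-1$.

Otherwise $u$ fires again at time $\ell(v)-1+b$ for some $b\ge1$. The firing times of a node are free, so $b\in\Gamma$. Node $v$ is then stimulated at time $\ell(v)+b$ and does not fire. Hence it fired at some time $\ell(v)-a$, with $a\ge0$ and $a+b\in\Lambda$. Since $v$ also fires at time $\ell(v)$, either $a=0$ or $a\in\Gamma$. In both cases $a+b\in\Gamma$, a contradiction.

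Starting from a node of $F_{\tau-1}$, the claim produces nodes whose last firing times are $\tau-1,\tau-2,\ldots,0$. These nodes are distinct, so $\tau\le N$. ∎

**Negation.** Now suppose that $a,b\in\Gamma$ and $a+b\in\Lambda$. We represent a bit by the presence or absence of a *signal* pulse. To negate it, we stimulate a node $L$ steps after the signal is due. That stimulus causes a firing exactly when the signal was absent. An earlier *clock* pulse then absorbs the old signal at the next node.

**Crossing.** Each negation delays the signal relative to the clock, so a loop requires the signal and the clock pulses to exchange order. Suppose a clock pulse trails the signal by $b$. At the next node we supply a new clock pulse, $a$ steps ahead of the signal. The signal survives because $a$ is hidden. The old clock pulse is absorbed because $a+b$ is visible.

**A clock that can stop.** A free-running clock would prevent the frontier from emptying, so the signals themselves must trigger each round of clock pulses. Those pulses then return to the clock along the signal wires, and must not trigger it again. We achieve this by generating clock pulses in pairs. Each pulse of a pair comes from a neighbor whose other pulse is absorbed. The identity $a+b\in\Lambda$ makes a finite family of such pairs sufficient. The family runs once if any signal arrives and is silent otherwise.

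## 4 Classifying Common Attention Patterns

Theorem 1 reduces the classification of a mask to a finite arithmetic check. The table applies it to the source's window intervention and to finite versions of dilated attention (Beltagy et al., 2020) and power-of-two attention (Li et al., 2019). In the last three rows, $k\ge1$.

| Pattern | $\Lambda$ | Case of Theorem 1 |
|---|---|---|
| Thinking prev-$k$ | $\{1,\ldots,k+1\}$ | (i) |
| Window with a hole at $1<j<L$ | $\{1,\ldots,L\}\setminus\{j\}$ | (i) if $2j>L$; (ii) otherwise |
| Dilation $2$ | $\{1,3,\ldots,2k+1\}$ | (i) |
| Dilation $s\ge3$ | $\{1,s+1,\ldots,ks+1\}$ | (ii), since $2+(s-1)\in\Lambda$ |
| Offsets $0,1,2,4,\ldots,2^k$ | $\{1,2,3,5,\ldots,2^k+1\}$ | (i) if $k\le3$; (ii) otherwise, since $4+13=17$ |

**More history can make stopping harder.** Thinking prev-1 lies in case (i). Making lag $6$ visible as well moves it to case (ii), because $3+3=6$. Making all of the lags $1,\ldots,6$ visible moves it back.

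**Every sufficiently sparse mask simulates machines.** If $\Gamma$ is closed under addition, then $\Lambda$ contains $L$ and at least one member of each pair $\{j,L-j\}$ with $1\le j<L$. Hence $L\le2|\Lambda|-1$. Every mask that exposes at most half of its span therefore lies in case (ii).

**Answers do not identify the computation.** By Proposition 1, all these masks preserve every answer of the construction under unrestricted readout. Agreement with the clean answers, which the source reports for its interventions, is thus compatible with either side of the dichotomy.

## 5 Other Related Work

**Universality and context management.** Li & Wang (2025) relate window length to computational space using Transformers built to simulate machines. Schuurmans et al. (2024) prompt a language model to execute a universal rewriting system. Yin & Gao (2026) prove Turing equivalence for continuous thoughts. Cui et al. (2026) show that the power of a fixed Transformer system depends on how its context is managed. Theorem 1 gives a complete classification of this dependence for one model and all finite lag masks that include the current position. Both cases occur among masks with only two lags.

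**Excitable networks and flooding.** For $\Lambda=\{1,\ldots,k\}$ and a root without in-edges, (1) is an excitable network in the style of Greenberg & Hastings (1978). It is the model of Just & Ahn (2014) with refractory period $k$, threshold one and a single initial firing. They bound transients on acyclic graphs and on certain graphs with one cycle, use last firing times along paths, and give a cycle invariant for refractory period one. Gravner et al. (2016) prove that the three-color model on a finite connected undirected graph synchronizes within diameter time or never. Austin et al. (2025) prove a similar alternative for amnesiac flooding on undirected graphs.

Those results allow general initial states, while ours start from one source. In that setting, Theorem 1(i) covers all directed graphs and all common refractory periods. Theorem 1(ii) identifies exactly which noncontiguous refractory patterns break the alternative. We know of no earlier connection between this question and numerical semigroups. Building logic gates from excitable media is an old idea (Tóth & Showalter, 1995). The additional requirements here are a construction for every mask in case (ii) and a complete shutdown.

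**Search with few stored layers.** Two consecutive layers suffice for exact breadth-first search on undirected graphs (Munagala & Ranade, 1999). Zhou & Hansen (2006) study how many layers prevent repeated visits in directed graphs. We allow the repeated visits and analyze the resulting dynamics.

## 6 Concluding Remarks

For the frontier–history construction, hiding latent history at fixed lags preserves the answer but can change the latent computation completely. Additive closure of the hidden lags decides whether a search that has not stopped by step $N$ can stop later.

These results concern exact, hand-set weights, and we make no claim about trained models. The long runs also need cycles. On acyclic graphs, including the source's test graphs, every mask gives $\tau\le N$. We leave open the classification of infinite masks, masks that omit the current position, and eviction rules that depend on cache contents.

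## A The Two-Block Transformer under a Mask

We prove Proposition 1. The source's parameters depend only on $N$ and an edge bound $M_{\max}$. Its prompt has at most $3M_{\max}+6$ positions, and its margins are chosen for $P_{\max}=3M_{\max}+N+6$ visible positions.

Consider a root or latent position with input $e_r$ or $\phi(F)$. Suppose it sees itself, the entire prompt, and at most $P_{\max}$ positions in total. The source's Appendix C gives the following facts, with equation numbers as in that paper.

1. Block 1 outputs the frontier record of the input (equations 20–28). At such a position the copy-head outputs are discarded, so the positional encoding has no effect. The marker head returns the reciprocal of the number of visible positions, and its gate needs only that this number is at most $P_{\max}$.
2. The expansion head separates the out-neighbors of the input frontier from all other nodes (equations 34–38). The margins use only the edge records, the initial sink and the same bound on visible positions.
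3. The history head is supported on the union of the visible frontiers. Each positive coordinate is at least $1/(P_{\max}\sqrt{N+1})$ (equations 39–41).
4. Block 2 outputs $\phi$ of the expansion with that union removed (equations 48–57).

A masked position sees at most $3M_{\max}+6+|\Lambda|\le P_{\max}$ positions, however late it occurs. Induction on $t$ now gives (1).

Next, each reachable node $v$ first fires at time $\mathrm{dist}(r,v)$. A firing at time $t$ traces back to a walk of length $t$ from the root, so no earlier firing is possible. By induction, the predecessor of $v$ on a shortest path fires at time $\mathrm{dist}(r,v)-1$. The resulting stimulus cannot be absorbed, since $v$ has not yet fired.

Thus $F_0\cup\cdots\cup F_{N-1}$ is exactly the reachable set. The answer position sees at most $P_{\max}$ positions, so its history head has this support and the margin in fact 3. The source's answer branch (equations 51–53) then selects the reachable candidate. ∎

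## B Detailed Construction of the Simulation

We prove Theorem 2 by assigning an intended firing set to every node and checking Lemma 1. All intervals below are intervals of integers.

### B.1 Parameters and rounds

Choose $a\le b$ in $\Gamma$ with $a+b\in\Lambda$. Then $2\le a\le b\le L-2$. Let $g$ be the largest integer with $[a,g]\subseteq\Gamma$. It satisfies

$$a\le g<L,\qquad g+1\in\Lambda .$$

Set

$$D=a+6L-1,\qquad \sigma_1=2L,\qquad \sigma_2=5L+g,\qquad Q=3D+\sigma_2+g+L+2 .$$

We will use the set of hidden lags

$$\mathcal D=[a,g]\cup\{b\}\cup[a+L,D].$$

The *level* of $d\in\mathcal D$ is $k(d)=\lfloor(d-a)/L\rfloor\in[0,5]$.

Round $n$ is *active* if $0\le n<h$. *Offset* $y$ in round $n$ means time $1+3D+nQ+y$. We specify each node's offsets in every active round, and its intended firing set is the union of the corresponding times. The root has no in-edges.

### B.2 Pair nodes

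For each $d\in\mathcal D$ and $p\in[-k(d),D]$, create a node $\langle p,p+d\rangle$ with offsets $\{p,p+d\}$. This set is free because $d\in\Gamma$.

If $p>-k(d)$, the only in-neighbor is $\langle p-1,p+d-1\rangle$, and (2) holds. If $p=-k(d)$, the node has two in-neighbors, one for each pulse.

**First pulse.** If $k(d)<5$, use $\langle p-1,p+d+L-1\rangle$. This node exists because $d+L\in\mathcal D$ has level $k(d)+1$. It supplies stimuli at $p$ and $p+d+L$, and the latter is absorbed by the firing at $p+d$.

If $k(d)=5$, so that $p=-5$, use an *entry node* $e_d$ with offsets

$$\{-6,\ d-5,\ d-5+g\}\tag{3}$$

in every active round. It is constructed in Section B.5. It supplies stimuli at $p$, $p+d+1$ and $p+d+g+1$. The last two are absorbed by the firing at $p+d$, at lags $1$ and $g+1$.

**Second pulse.** Use the pair node with offsets $\{p+\lambda-1,\ p+d-1\}$, where

$$\lambda=\begin{cases}a+b,& d\in\{a,b\},\\ L,& d\ge a+L\text{ and }d\equiv a\pmod L,\\ 1,&\text{otherwise.}\end{cases}$$

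It supplies stimuli at $p+d$ and $p+\lambda$. The latter is absorbed by the firing at $p$, since $\lambda\in\Lambda$. This neighbor exists in each case, as its first offset is at most $L\le D$ and the following hold.

- If $\lambda=a+b$, then $p=0$. The neighbor is $\langle d-1,a+b-1\rangle$, whose gap is $a$ or $b$ and whose first offset is nonnegative.
- If $\lambda=L$, its gap $d-L\in\mathcal D$ has level $k(d)-1$. Its first offset is $p+L-1\ge-(k(d)-1)$.
- If $\lambda=1$, then either $a<d\le g$, or $d>a+L$ with $d\not\equiv a\pmod L$. So $d-1\in\mathcal D$ has the same level as $d$, and the neighbor's first offset is $p$.

Thus (2) holds at every pair node, given (3).

### B.3 Wire nodes

A *wire node* has a label $(\alpha,\beta;y)$, with $\alpha<\beta$, and a bit in each active round. Its offsets are the clock offsets $\alpha,\beta$, together with the signal offset $y$ if its bit is $1$. Distinct wire nodes may share a label.

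Every wire node receives an edge from $\langle\alpha-1,\beta-1\rangle$, which supplies its clock pulses. This pair node exists whenever

$$1\le\alpha\le D,\qquad \beta-\alpha\in\mathcal D.\tag{4}$$

Call an edge $(\alpha,\beta;y)\to(\alpha',\beta';y+1)$ *regular* if

$$\alpha+1-\alpha'\in\Lambda_0,\qquad\beta+1-\beta'\in\Lambda_0 .$$

Along a regular edge, each incoming clock stimulus coincides with a clock pulse or is absorbed by one. Consequently, a wire node whose other in-edges are all regular satisfies (2) when its bit is the OR of its predecessors' bits. The empty OR is $0$.

### B.4 NOR gates

Let $\{c,c'\}=\{\sigma_1,\sigma_2\}$ and put $\gamma=c+2-L-a-b$. A *gate at $c$* is a path of wire nodes. One clock offset stays at $c'$ throughout. The other clock offset and the signal offset run through the following table, in order. The last column gives the moving clock's old offset plus one, minus its new offset.

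| Nodes | Moving clock | Signal | Clock lag |
|---|---|---|---|
| Input | $c$ | $c-L-b$ | – |
| Approach | $c+1-L$ | $c+1-L-b$ | $L$ |
| Crossing | $\gamma$ | $\gamma+a$ | $a+b$ |
| $j=a+1,\ldots,g$ | $\gamma$ | $\gamma+j$ | $1$ |
| First output | $\gamma$ | $\gamma+g+L+1$ | $1$ |
| $j=1,\ldots,c-\gamma$ | $\gamma+j$ | $\gamma+j+g+L+1$ | $0$ |

Every edge of the path is regular except the edge into the first output. The nodes before that edge carry the input bit, and the nodes after it carry its negation.

The node with signal offset $\gamma+g$ is the *probe*. It receives an additional edge from the pair node with offsets $\{\gamma+g+L-1,\ c'-1\}$. We modify its intended offsets to be $\{\gamma,c'\}$ together with

$$\gamma+g\ \text{ if the input bit is }1,\qquad \gamma+g+L\ \text{ if it is }0 .$$

The additional stimulus at $\gamma+g+L$ is absorbed in the first case and is an intended firing in the second. Hence (2) holds at the probe.

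At the first output, the probe's clock stimuli are absorbed at lag $1$. If the input bit is $1$, its third stimulus arrives at $\gamma+g+1$ and is absorbed by the clock pulse at $\gamma$. If the bit is $0$, that stimulus arrives at $\gamma+g+L+1$, the intended signal offset. So (2) holds here too.

The gate therefore computes the NOR of the bits arriving along regular edges into its input. Its last node has label $(\sigma_1,\sigma_2;c+g+L+1)$.

It remains to check freeness and the existence of the pair nodes. The distances between the moving clock and the signal or probe pulse are

$$L+b,\quad b,\quad a,\ldots,g,\quad g+L,\quad g+L+1,$$

and all belong to $\Gamma$. Every offset other than $c'$ lies in $[c-2L+2,c+2L]$. Its distance from $c'$ therefore lies in $[L+g,5L+g]\subseteq[a+L,D]$. Thus each node's offsets in a round are free, and (4) holds. The same bounds show that the probe's additional pair node exists.

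### B.5 Assembly

**Storage paths.** For each variable $i$, create the path

$$(\sigma_1,\sigma_2;y),\qquad y=-3D,\ldots,\sigma_1-L-b-1,$$

with bit $x_i(n)$ in round $n$. Its first node is $v_i$. Add the edge $r\to v_i$ if $x_i(0)=1$.

**Clause paths.** For each clause, create a gate at $\sigma_1$. Its input receives edges from the ends of the storage paths of the clause's variables. Extend the gate by nodes $(\sigma_1,\sigma_2;y)$, with $y$ increasing by one, up to $y=\sigma_2-L-b-1$. This value is at least the gate's final signal offset $3L+g+1$, because $b\le L-2$. The end of the path carries the negation of the clause.

On storage paths and these extensions, all edges are regular and (4) holds. The three offsets of each node are pairwise more than $L$ apart.

**Update paths.** For each variable $i$, create a gate at $\sigma_2$. Its input receives regular edges from the ends of the clause paths of $\Phi_i$. Its output bit in round $n$ is the NOR of the negated clauses, which is $x_i(n+1)$. Join its last node to $v_i$.

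The clock stimuli along this last edge are absorbed at lag $1$. The signal stimulus arrives at offset $\sigma_2+g+L+2=Q-3D$, which is offset $-3D$ of round $n+1$. If that stimulus is present, then $x(n+1)\ne0$, so round $n+1$ is active. The root supplies the signal in round $0$. Hence (2) holds at $v_i$.

**Entry paths.** For each $d\in\mathcal D$ of level $5$, create the path

$$\big(\alpha,\ \ \alpha+g+L\max\{0,\sigma_1+3-\alpha\};\ \ \alpha-d-1\big),\qquad \alpha=\sigma_1+1,\ldots,d-5 .$$

Here $d-5\ge\sigma_1+3$, since $d\ge a+5L$ and $L\ge4$. At $\alpha=\sigma_1$ the same formula gives $(\sigma_1,\sigma_2;\sigma_1-d-1)$, a label that occurs on every storage path. Join all $m$ storage nodes with that label to the first node of the entry path.

These edges and the edges of the path are regular, with clock lags $0$ or $L$. The path thus carries the OR of all the $x_i(n)$, which is $1$ in every active round. Its last node has the offsets (3), and we take it to be $e_d$.

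The clock gaps on the path lie in $\{g,g+L,g+2L\}\subseteq\mathcal D$, and $1\le\alpha\le D$, so (4) holds. The signal precedes the first clock pulse by $d+1>L$. Each node's offsets are therefore free.

### B.6 Verification

We have checked (2) at every node, and freeness within each round. All offsets are at least $-3D$, so all intended times are positive.

The possible offsets of a storage node lie in an interval of length $3D+\sigma_2$. Those of any other node lie in an interval of length at most $3D$. Since $Q>3D+\sigma_2+L$, firings of one node in different rounds are more than $L$ apart. The intended firing sets are therefore free, and Lemma 1 shows that they are the actual firing sets.

Offset $-3D$ in round $n$ is time $1+nQ$, and the clock offsets of $v_i$ differ from $-3D$ modulo $Q$. This proves part (i). Every active round contains a firing at time $1+nQ$, and all firings after time $0$ belong to active rounds. This proves part (ii).

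There are $O(L^2)$ pair nodes, and $2m+q+L$ paths with $O(L)$ nodes each. The edges are read directly from $\Phi$ and $x(0)$, so the construction takes logarithmic space. ∎

## C Complexity of the Stopping Problem

Each graph constructed here can be made a legal prompt by choosing an out-neighbor of the root and a new isolated node as the candidates.

### C.1 Upper bounds

In case (i), the search stops exactly when $F_N=\varnothing$, which can be checked in polynomial time.

For any mask, the last $L$ frontiers determine the future. If this state repeats before the search stops, the search never stops. Hence a finite stopping time is at most $2^{LN}$. Simulating that many steps takes polynomial space, so $\mathrm{Stop}_\Lambda$ is in PSPACE.

### C.2 P-hardness

This reduction works for every mask. We use the P-complete problem of evaluating a layered NOR circuit, in which each gate reads from the preceding layer. It is a standard form of the circuit value problem (Greenlaw et al., 1995).

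Attach a sufficiently long path to the root. Its node at distance $t$ fires only at time $t$. Edges from the root and this *timer* can stimulate any other node at prescribed times.

Define

$$Z_0=\varnothing,\quad y_0=1,\qquad Z_{j+1}=(Z_j\cup\{y_j\})+1,\quad y_{j+1}=y_j+L+2 .$$

By induction, the elements of $Z_j\cup\{y_j\}$ are pairwise more than $L$ apart, and $y_j$ is the largest. Each value in layer $j$ is represented by a node that fires at the times in $Z_j$, and also at $y_j$ exactly when the value is $1$. In layer $0$, this requires only an edge from the root to each true input.

A gate in layer $j+1$ uses two nodes $u\to u'$. Node $u$ receives edges from the gate's inputs and timer stimuli at $Z_j+1$ and $y_j+1+L$. It fires at the times in $Z_j+1$ and at exactly one further time. That time is $y_j+1$ if some input is true, and $y_j+1+L$ otherwise.

Node $u'$ receives timer stimuli at $Z_{j+1}$. The stimuli from $u$ at $Z_j+2$ and $y_j+2$ are absorbed at lag $1$. The stimulus at $y_j+L+2=y_{j+1}$, when present, causes a firing. Thus $u'$ represents the NOR.

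Let $J$ be the output layer. Add a directed cycle with $L+1$ nodes, and stimulate all of them at the times in $Z_J+1$. They fire together, and the stimuli they send one another are absorbed at lag $1$. Join the circuit's output to one node of the cycle.

If the output is false, nothing further fires on the cycle, and the search stops. If it is true, that node fires at time $y_J+1$, more than $L$ steps after the earlier firings on the cycle. The pulse then circulates forever. The construction takes logarithmic space and P is closed under complement, so $\mathrm{Stop}_\Lambda$ is P-hard.

### C.3 PSPACE-hardness and exponential stopping times

Assume that $\Gamma$ is not closed under addition. Fix a deterministic one-tape machine that stays within its input cells and end markers, and that loops forever whenever it does not accept. We use the usual encoding of its configurations. Each cell has a label from a fixed alphabet $\Sigma$, which includes the machine's state if the head is there. The next label of a cell is determined by the labels of that cell and its adjacent cells.

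Introduce a variable $x_{j,s}$ for each cell $j$ and label $s$, and let $x(0)$ be the one-hot encoding of the initial configuration. Define $\Phi_{j,s}$ as an OR over the neighborhood labelings that produce $s$ and contain no accepting state. Each labeling contributes the AND of its variables. This is a monotone function of at most $3|\Sigma|$ variables, so it has a monotone CNF of constant size.

Until acceptance, $x(n)$ encodes the configuration after $n$ steps and is nonzero. One step after acceptance, all variables of the head's cell are zero. A cell whose variables are all zero stays that way and passes the property to its adjacent cells in the next step. Hence $x(n)$ eventually becomes zero exactly when the machine accepts, and $h$ is at least the machine's running time.

By Theorem 2, an input of length $\ell$ gives a graph with $O(\ell)$ nodes whose search stops exactly when the machine accepts. Quantified Boolean formula evaluation is PSPACE-complete (Stockmeyer & Meyer, 1973), and after polynomial padding it is decided by a machine of this kind. Thus $\mathrm{Stop}_\Lambda$ is PSPACE-hard.

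Finally, take a machine that counts through all $2^\ell$ binary strings and then accepts. Its graph has $O(\ell)$ nodes and a finite stopping time of at least $2^\ell$. Adding isolated nodes gives the bound $2^{\Omega(N)}$ for every sufficiently large $N$. Together with Section C.1, this completes the proof of Theorem 1. ∎
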